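# Minimax Distributional Shrinkage: How Much Error Can a Universal Denoiser Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^d$ is observed as $Y=X+\sigma Z$, with $\sigma$ known and the law of $Z$ unknown. Liang showed that half of Tweedie's correction recovers a smooth signal law up to $O(\sigma^4)$ for a large class of noises. We ask what fraction of the distributional error can be removed when the signal is *arbitrary* and the noise is not small. Error is measured on test functions with bounded Hessian.

The answer is set by the Fisher information of the noise. If it is at most $\kappa$ per coordinate and $q$ is the density of $Y$, then
$$y\mapsto y+\frac{\sigma^2}{2\kappa}\nabla\log q(y)$$
removes at least the fraction $1/(2\kappa)$ of the error, for every signal, noise level and dimension. For each $\kappa>1$, no procedure can guarantee a larger fraction as $d\to\infty$. This holds even if $q$ is known exactly and any fixed number of noise moments are known to be Gaussian. For nearly Gaussian noise, Liang's first-order denoiser is therefore asymptotically minimax and halves the error. Tweedie's formula gains nothing in the worst case, and the second-order denoiser can increase the error by an unbounded factor.

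## 1 Introduction

Let $X,Z\in\mathbb R^d$ be independent, with $Z$ centered and of identity covariance, and let
$$Y=X+\sigma Z .$$
In distributional denoising, one knows $P_Y$ and $\sigma$ and seeks a map $\mathbf T$ for which $\mathbf T\sharp P_Y$ is close to $P_X$. The map is *universal* if it uses neither the signal law nor the noise law. With $q$ the density of $Y$, Liang [Lia25a] compared Tweedie's map $\mathbf T^*(y)=y+\sigma^2\nabla\log q(y)$ with
$$\mathbf T_1(y)=y+\frac{\sigma^2}{2}\nabla\log q(y),\qquad \mathbf T_2(y)=\mathbf T_1(y)-\frac{\sigma^4}{8}\nabla\Big(\frac12\|\nabla\log q\|^2+\Delta\log q\Big)(y).$$
For a fixed smooth signal and $\sigma\to0$, the three errors are $O(\sigma^2)$, $O(\sigma^4)$ and $O(\sigma^6)$ under moment conditions on $Z$.

These rates require the signal to be smooth at the scale of the noise, and that is the scale which the noise hides. We therefore ask what a universal denoiser can promise with no regularity of the signal. The question has an exact answer in high dimension, and one step along the score attains it.

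**Shrinkage for Every Signal.** We use the uniform version of the criterion in [Lia25a], namely the largest discrepancy over test functions whose Hessian is bounded by one. Leaving $Y$ unchanged costs exactly $\sigma^2d/2$, whatever the signal and noise, and we report errors as multiples of this cost. Consider the score denoisers
$$\mathbf S_c(y)=y+c\,\sigma^2\nabla\log q(y),$$
so that $\mathbf S_{1/2}=\mathbf T_1$ and $\mathbf S_1=\mathbf T^*$. If the noise has Fisher information at most $\kappa d$, the relative error of $\mathbf S_c$ is at most
$$1-2c+2\kappa c^2 .$$
Shrinkage improves on $Y$ throughout this class exactly when $0<c\le1/\kappa$. In particular, $\mathbf T_1$ does so exactly when $\kappa\le2$.

**The Limit of Universal Denoising.** The minimum of this bound is $1-1/(2\kappa)$. Our main result is that, as $d\to\infty$, this number is the minimax risk among *all* procedures. The obstruction is exact non-identifiability: we construct far-apart signals and admissible noises that produce the same $P_Y$. The result extends to $\kappa\to1$ at any subexponential rate, where the limiting worst-case relative errors are as follows.

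| No shrinkage | $\mathbf T^*$ | $\mathbf T_1$ | $\mathbf T_2$ | Best possible |
|:-:|:-:|:-:|:-:|:-:|
| $1$ | $1$ | $1/2$ | $\infty$ | $1/2$ |

In [Lia25a], the coefficient $1/2$ is chosen to cancel a term in a Taylor expansion. Here it is the unique minimax coefficient in a problem where no such expansion is available.

**Notations.** We write $\gamma_v$ for the law $\mathcal N(0,vI_d)$, and we identify absolutely continuous laws with their densities. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We put $M_2(\mu)=\int\|x\|^2d\mu$, and $\mathcal P_2$ is the set of laws with $M_2<\infty$.

The Fisher information is $J(Z)=J(\phi)=\int\|\nabla\phi\|^2/\phi$ if $Z$ has a density $\phi\in W^{1,1}$, and is infinite otherwise. It is convex in $\phi$, does not increase under convolution, and satisfies $J(\gamma_v)=d/v$.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats specific denoisers, and Section 5 gives the minimax theorem. Appendix A proves the theorems, using lemmas from Appendix B.

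## 2 Relations to the Literature

Half-denoising for Gaussian noise appears in [Hyv24]. Beyler and Bach [BeB25] prove $O(\sigma^4)$ bounds for it in MMD and Wasserstein distance under regularity of the signal. They also show that Tweedie's map is better for certain singular signals. Liang extends the $O(\sigma^4)$ rate to unknown noise [Lia25a], and constructs denoisers of all orders for one-dimensional Gaussian noise [Lia25b]. These are the closest works to ours. Their comparisons between denoisers depend on the structure of the signal, and they give no lower bound against arbitrary procedures. Other corrections for over-shrinkage, based on optimal transport, are developed in [GS24, JIS25].

Deconvolution is known to be sensitive to a misspecified error law [Mei04]. Identifiability can be restored by structure, such as independent noise components combined with a dependent signal [GLL22]. We keep the setting of [Lia25a], which allows dependent noise coordinates, and compute the size of the ambiguity that remains. We are not aware of an earlier exact constant for this problem.

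Our loss is Zolotarev's second-order metric [Zol76]. Bołbotowski and Bouchitté [BB24] express it as a minimum over pairs of martingale couplings with a common endpoint. In [BB25] they deduce that it dominates $W_2^2/4$. Our upper bound builds such a pair from the Stam–Blachman identity for the score of a sum [Bla65]. Our lower bound uses their duality theorem and refines their comparison with $W_2$.

Gaussian noise can hide a random lattice. This is the smoothing phenomenon of [MR07], whose $L^1$ form is studied in [DDRT23, LLB23]. We prove the version we need by the usual soft-covering argument [HV93]. Smoothing makes noisy laws approximately equal. The additional steps here make them exactly equal under exact moment constraints, and combine the lattice obstruction with a second one without loss in the constant. Our example for $\mathbf T_2$ uses the known jump in the mean squared error of capacity-achieving codes; see [MGS10].

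## 3 Loss, Noise and Risk

### 3.1 The Loss

**Definition 1 (Bounded-Hessian Loss).** For $\mu,\nu\in\mathcal P_2$, let
$$\zeta(\mu,\nu)=\sup\Big\{\Big|\int m\,d\mu-\int m\,d\nu\Big| : m\in C^1(\mathbb R^d),\ \nabla m\text{ is 1-Lipschitz}\Big\}.$$

The loss is finite exactly when the means agree. In that case the supremum may be restricted to $m\in C_c^\infty$ [BB24, proof of Proposition 2.1]. Thus $\zeta$ is the worst error over the test functions $\mathcal M^2(\mathbb R^d)$ of [Lia25a], normalized by the operator norm of the Hessian.

If $\mathbb E[W\mid V]=V$, Taylor's theorem gives, for every admissible $m$,
$$|\mathbb E\,m(W)-\mathbb E\,m(V)|\le\tfrac12\mathbb E\|W-V\|^2,\tag{1}$$
with equality for $m=\frac12\|\cdot\|^2$. In particular $\zeta(P_Y,P_X)=\sigma^2d/2$.

### 3.2 The Noise Class and the Minimax Risk

The only condition on the signal is $P_X\in\mathcal P_2$.

**Definition 2 (Noise Class).** Let $k\ge2$ be even and $\kappa\in[1,\infty]$. The class $\mathcal Z_k(\kappa)$ consists of the symmetric laws on $\mathbb R^d$ that have all moments finite, have the same moments as $\gamma_1$ up to order $k$, and satisfy $J(Z)\le\kappa d$.

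The cases $k=2$ and $k=4$ imply the noise assumptions made in [Lia25a] for $\mathbf T_1$ and $\mathbf T_2$, respectively. By the Cramér–Rao inequality, $\mathcal Z_k(1)=\{\gamma_1\}$. Standardized i.i.d. logistic coordinates have $J/d=\pi^2/9$, and Laplace coordinates have $J/d=2$.

A *procedure* is any rule $\mathcal A$ that assigns a law in $\mathcal P_2$ to $P_Y$. It may depend on $\sigma,d,k,\kappa$. A denoiser $\mathbf T$ defines the procedure $P_Y\mapsto\mathbf T\sharp P_Y$. Set
$$\mathcal R_{d,k,\kappa}(\mathcal A)=\sup_{P_X\in\mathcal P_2}\ \sup_{P_Z\in\mathcal Z_k(\kappa)}\frac{\zeta(\mathcal A(P_Y),P_X)}{\sigma^2d/2},\qquad \mathcal R^\star_{d,k,\kappa}=\inf_{\mathcal A}\mathcal R_{d,k,\kappa}(\mathcal A).$$
By scaling, neither $\mathcal R^\star$ nor $\mathcal R(\mathbf S_c)$ depends on $\sigma$.

## 4 Denoising Arbitrary Signals

### 4.1 First-Order Denoisers

**Theorem 1 (Risk Bound: Score Denoisers).** Let $P_X\in\mathcal P_2$, $\mathbb EZ=0$, $\mathbb E\|Z\|^2=d$ and $J(Z)<\infty$. For all $\sigma>0$ and $c\in\mathbb R$,
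$$\zeta(\mathbf S_c\sharp P_Y,P_X)\le\frac{\sigma^2}{2}\Big[(1-2c)d+2c^2J(Z)-c^2\sigma^2J(Y)\Big],$$
with equality when $X$ is constant. Consequently
$$\mathcal R_{d,k,\kappa}(\mathbf S_c)\le1-2c+2\kappa c^2,\qquad \zeta(\mathbf T_1\sharp P_Y,P_X)\le\frac{\sigma^2}{4}J(Z).$$

The proof compares both laws with a third. For Gaussian noise and $c=1/2$, this is the law of the midpoint $W=(X+Y)/2$. The signal is $\mathbb E[W\mid X]$ and the denoised point is $\mathbb E[W\mid Y]$. Each comparison costs at most a quarter of the original error.

**Theorem 2 (Dominance: The Exact Range).** Let $d\ge1$ and $1\le\kappa<\infty$.

(i) $\mathcal R_{d,2,\kappa}(\mathbf S_c)\le1$ if and only if $0\le c\le1/\kappa$. For $0<c\le1/\kappa$, the improvement over no shrinkage is strict for every signal and every noise in the class.

(ii) $1-\dfrac1\kappa\le\mathcal R^\star_{d,2,\kappa}\le1-\dfrac1{2\kappa}$.

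Thus $\mathbf T_1$ helps on every signal under Gaussian, logistic or Laplace noise, and the threshold $\kappa=2$ cannot be raised. As for the James–Stein estimator [JS61], the useful coefficients form an interval, and the best guarantee occurs at its midpoint.

### 4.2 The Second-Order Denoiser

**Theorem 3 (No Dominance: Second-Order Denoiser).** Let $Z\sim\gamma_1$ and fix $\sigma>0$. As $d\to\infty$,
$$\sup_{P_X\text{ finitely supported}}\ \frac{\zeta(\mathbf T_2\sharp P_Y,P_X)}{\zeta(P_Y,P_X)}\longrightarrow\infty .$$

The extra accuracy of $\mathbf T_2$ on smooth signals therefore comes with an unbounded worst-case cost, even for Gaussian noise and an exact score.

## 5 Minimax Optimality

### 5.1 The Exact Constant

**Theorem 4 (Minimax Risk of Universal Denoising).** Fix an even $k\ge2$. Let $\kappa_d\to\kappa\in[1,\infty)$, with $\kappa_d>1$ and $\log(\kappa_d-1)=o(d)$. Then:

(i) $\displaystyle\lim_{d\to\infty}\mathcal R^\star_{d,k,\kappa_d}=1-\frac1{2\kappa}$.

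(ii) For $0\le c\le1/\kappa$, $\displaystyle\lim_{d\to\infty}\mathcal R_{d,k,\kappa_d}(\mathbf S_c)=1-2c+2\kappa c^2$. For every other real $c$, the lower limit exceeds $1$.

Hence $\mathbf S_{1/(2\kappa)}$ is asymptotically minimax among all procedures, and no other fixed coefficient is. The conclusions remain true if signals must have positive densities with bounded derivatives of every order.

Some condition on $\kappa_d-1$ is necessary, since for $\kappa_d=1$ the noise law is known and deconvolution gives $\mathcal R^\star=0$. A subexponentially small uncertainty about the noise already raises the risk from $0$ to $1/2$.

The lower bound also applies to estimators based on any number of samples from $P_Y$, because its proof averages over finitely many instances with the same $P_Y$. The upper bound, like those of [Lia25a], uses the population score.

The next two results explain the role of the Fisher information and of the loss.

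**Corollary 1 (Moments Alone).** For each fixed $k$, $\mathcal R^\star_{d,k,\infty}\to1$. With only finitely many noise moments known, no shrinkage is asymptotically minimax.

**Corollary 2 (Wasserstein Loss).** In the setting of Theorem 4, the minimax value of $W_2^2(\mathcal A(P_Y),P_X)$ is $(1+o(1))\sigma^2d$, and no shrinkage attains it asymptotically.

### 5.2 The Least Favorable Signals and Noises

Take $\sigma=1$ and split the noise variance into $\alpha\approx1/\kappa$ and $\beta=1-\alpha$.

The first part of the noise is nearly Gaussian and controls the Fisher information. It hides which translates of a lattice carry the signal. Not knowing them costs $\alpha d/4$.

The second part is supported on polynomially many points. A rotated copy of it is placed in the signal, and $P_Y$ does not reveal which copy is the noise. This costs $\beta d/2$.

The two costs add because the second part occupies too few directions to help in approaching the lattice. Their sum is $(1-\alpha/2)\,d/2$.

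These signals vary on the scale of the noise, so there is no conflict with the small-noise rates of [Lia25a]. The noises are not product measures. We leave open the constant under independent noise coordinates, and its exact value in a fixed dimension.

## References

[BB24] K. Bołbotowski, G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516.

[BB25] K. Bołbotowski, G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.

[BeB25] E. Beyler, F. Bach. Optimal denoising in score-based generative models: the role of data regularity. *JMLR* 26, 2025.

[Bla65] N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory* 11, 1965.

[BT06] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. AMS* 134, 2006.

[CT06] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

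[DDRT23] T. Debris-Alazard, L. Ducas, N. Resch, J.-P. Tillich. Smoothing codes and lattices: systematic study and new bounds. *IEEE Trans. Inf. Theory* 69, 2023.

[GLL22] E. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[GS24] N. García Trillos, B. Sen. A new perspective on denoising based on optimal transport. *Inf. Inference* 13, 2024.

[HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39, 1993.

[Hyv24] A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837.

[JIS25] A. Q. Jaffe, N. Ignatiadis, B. Sen. Constrained denoising, empirical Bayes, and optimal transport. Preprint, 2025.

[JS61] W. James, C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.

[Lia25a] T. Liang. Distributional shrinkage I: universal denoiser beyond Tweedie's formula. arXiv:2511.09500.

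[Lia25b] T. Liang. Distributional shrinkage II: higher-order scores encode Brenier map. arXiv:2512.09295.

[LLB23] L. Luzzi, C. Ling, M. Bloch. Optimal rate-limited secret key generation from Gaussian sources using lattices. *IEEE Trans. Inf. Theory* 69, 2023.

[Mei04] A. Meister. On the effect of misspecifying the error density in a deconvolution problem. *Canad. J. Statist.* 32, 2004.

[MGS10] N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory* 56, 2010.

[MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Sie45] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. Math.* 46, 1945.

[Vil00] C. Villani. A short proof of the "concavity of entropy power". *IEEE Trans. Inf. Theory* 46, 2000.

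[Zol76] V. M. Zolotarev. Metric distances in spaces of random variables and their distributions. *Math. USSR-Sb.* 30, 1976.

## A Proofs of Theorems

We rescale to $\sigma=1$, except in the proof of Theorem 3.

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Let $\phi$ be the noise density and $\rho=\nabla\phi/\phi$. Cauchy–Schwarz gives $\int(1+\|z\|)\|\nabla\phi\|<\infty$. Integration by parts then yields
$$\mathbb E\rho(Z)=0,\qquad\mathbb E\langle Z,\rho(Z)\rangle=-d.$$
Since $\nabla q=P_X*\nabla\phi$, we have $\mathbb E[h(Y)\rho(Z)]=\int h\nabla q$ for all bounded $h$. That is, $\mathbb E[\rho(Z)\mid Y]=\nabla\log q(Y)$.

Put $W=Y+c\rho(Z)$. Then $\mathbb E[W\mid X]=X$ and $\mathbb E[W\mid Y]=\mathbf S_c(Y)$. Moreover,
$$\mathbb E\|W-X\|^2=(1-2c)d+c^2J(Z),\qquad \mathbb E\|W-\mathbf S_c(Y)\|^2=c^2\big(J(Z)-J(Y)\big).$$
Apply (1) to both pairs and add. If $X$ is constant, then $W=\mathbf S_c(Y)$ and equality holds. ∎

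The same identities give
$$\mathbb E\|\mathbf S_c(Y)\|^2=\mathbb E\|Y\|^2-2cd+c^2J(Y).\tag{2}$$

**Proof of Theorem 2.** The upper bounds follow from Theorem 1, and strictness follows from $J(Y)>0$. If $c<0$, the equality case of Theorem 1 has relative error above $1$.

Let $\alpha=1/\kappa$, $\beta=1-\alpha$ and $\lambda_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon\gamma_{\beta/\varepsilon}$. Then $\gamma_\alpha*\lambda_\varepsilon\in\mathcal Z_2(\kappa)$.

Suppose $c>\alpha$, and use this noise with $P_X=\gamma_\tau$. As $\varepsilon\to0$, $q$ tends to $\gamma_{\tau+\alpha}$ in total variation, and its score converges pointwise. Hence $\mathbf S_c\sharp P_Y\to\gamma_v$ weakly, where $v=(\tau+\alpha-c)^2/(\tau+\alpha)$. By (2), the second moments stay bounded and are at least $(\tau+1-2c)d$. Lemma 1 gives
$$\liminf_{\varepsilon\to0}\zeta(\mathbf S_c\sharp P_Y,P_X)\ge d\Big[\frac{\tau+1-2c}{2}-v+\frac\tau2\Big]=d\Big[\frac12+c-\alpha-\frac{c^2}{\tau+\alpha}\Big].$$
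This exceeds $d/2$ for large $\tau$, proving (i).

The signal–noise pairs $(\gamma_\beta,\gamma_\alpha*\lambda_\varepsilon)$ and $(\lambda_\varepsilon,\gamma_1)$ have the same $P_Y$. Lemma 1 gives $\liminf_{\varepsilon\to0}\zeta(\lambda_\varepsilon,\gamma_\beta)\ge\beta d$. By the triangle inequality $\mathcal R^\star\ge\beta$, proving (ii). ∎

**Proof of Theorem 3.** Let $X$ be finitely supported. Put $\eta=\sigma^2/2$, $f=\log q$, $F=\nabla^2f$ and $g=-\frac12\|\nabla f\|^2-\Delta f$. Then
$$\mathbf T_2(y)=y+\eta\nabla f+\tfrac{\eta^2}{2}\nabla g,\qquad q\nabla g=-\nabla\cdot(qF).$$
All derivatives of $f$ grow at most linearly and $q$ has Gaussian tails, so we may integrate by parts:
$$\mathbb E\langle Y,\nabla f\rangle=-d,\qquad\mathbb E\langle Y,\nabla g\rangle=\mathbb E\operatorname{tr}F=-J(Y),\qquad\mathbb E\langle\nabla f,\nabla g\rangle=\mathbb E\|F\|^2.$$
Expanding the square gives
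$$2\zeta(\mathbf T_2\sharp P_Y,P_X)\ge\mathbb E\|\mathbf T_2(Y)\|^2-\mathbb E\|X\|^2=\eta^3\mathbb E\|F\|^2+\tfrac{\eta^4}{4}\mathbb E\|\nabla g\|^2.\tag{3}$$

By the Gaussian channel coding theorem [CT06], the ball of radius $\sqrt d$ contains a set of $2^{d/2-o(d)}$ points that can be decoded from unit Gaussian noise with error probability $o(1)$. Let $X$ be uniform on this set and $Y_v=X+\sqrt vZ$. Tweedie's formula gives
$$J(Y_1)=d-\mathbb E\|X-\mathbb E[X\mid Y_1]\|^2=d-o(d).$$
Write $h$ for differential entropy and fix $\varepsilon>0$. Fano's inequality and the Gaussian entropy bound give
$$h(Y_1)\ge\tfrac d2\log(4\pi e)-o(d),\qquad h(Y_{1+\varepsilon})\le\tfrac d2\log\big(2\pi e(2+\varepsilon)\big).$$

We use the standard identities $\frac{d}{dv}h(Y_v)=\frac12J(Y_v)$ and $\frac d{dv}J(Y_v)=-\mathbb E\|F_v\|^2$, where $F_v$ is $F$ at $\sigma^2=v$ [Vil00]. They imply
$$J(Y_{1+\varepsilon})\le\frac2\varepsilon\big(h(Y_{1+\varepsilon})-h(Y_1)\big)\le \frac d2+o(d).$$
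For large $d$, some $v\in(1,1+\varepsilon)$ therefore has $\mathbb E\|F_v\|^2\ge d/(3\varepsilon)$. At $\sigma^2=v$, (3) gives relative error at least $1/(24\varepsilon)$. Rescaling transfers the example to the prescribed $\sigma$, and $\varepsilon$ is arbitrary. ∎

### A.2 Proofs for Section 5

We use three known results.

* **Duality** [BB24, Theorem 1.1]. If $\nu,p\in\mathcal P_2$ have the same mean, there are square-integrable $V\sim\nu$, $X\sim p$ and $W$ such that $\mathbb E[W\mid V]=V$, $\mathbb E[W\mid X]=X$ and
$$\zeta(\nu,p)=\tfrac12\mathbb E\|W-V\|^2+\tfrac12\mathbb E\|W-X\|^2 .$$
* **Mean value theorem** [Sie45]. For $d\ge2$ and $\upsilon>0$, there is a random lattice $\Lambda$ of covolume $\upsilon$ such that $\mathbb E\sum_{x\in\Lambda\setminus\{0\}}F(x)=\upsilon^{-1}\int F$ for all Borel $F\ge0$. We call it a Siegel lattice.
* **Cubature** [BT06]. A law on $\mathbb R^d$ with finite moments up to order $k$ shares those moments with a law having at most $\binom{d+k}{k}$ atoms.

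**Proof of Theorem 4.** Theorem 1 supplies the upper bounds. The noise class shrinks as $k$ grows, so we may assume $k\ge4$.

Fix $\alpha\in(0,1]$ and $0<\varepsilon<\alpha/10$, and set
$$\beta=1-\alpha,\quad a=\alpha-\varepsilon,\quad r=\alpha-3\varepsilon,\quad r'=\alpha-5\varepsilon,\quad\tau=1/\varepsilon .$$
Then $r<a\tau/(a+\tau)$. Choose $t$ so large that $e^{-t}\le\varepsilon\alpha$ and every atom of $\mathrm{Poisson}(t/2)$ has mass below $\varepsilon$. Put $B^2=6(t\tau+3)/\varepsilon$, take $N$ from Lemma 3, and put $s=\varepsilon/(N+1)$.

These parameters do not depend on $d$. We write $\mathrm{negl}$ for any quantity that is $O(e^{-c_0d})$, with $c_0>0$ depending only on them and on $k$.

Products and exponentials of measures are taken with respect to convolution. The norm
$$\|\mu\|_\omega=\int e^{\|x\|/\sqrt d}\,d|\mu|$$
is submultiplicative. It satisfies $\|\gamma_v\|_\omega=O(1)$ for fixed $v$, and $\int\|x\|^jd|\mu|\le j!\,d^{j/2}\|\mu\|_\omega$.

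*Step 1: lattice translates and sparse directions.* By cubature and symmetrization, there is a symmetric random vector $A$ with at most $2(d+1)^k$ values and the moments of $\gamma_1$ up to order $k$. Let $\mathcal E$ be the set of directions of its nonzero values. Let $U_1,U_2$ be independent Haar orthogonal matrices. For $l\in\{1,2\}$ put $l'=3-l$ and
$$\mathcal E_l=U_l\mathcal E,\qquad\lambda_l=\text{law of }\sqrt\beta\,U_lA\text{ given }U_l,\qquad\mathcal C=d^{2/3}\operatorname{conv}(\mathcal E_1\cup\mathcal E_2).$$

Independently, take a Siegel lattice $\Lambda$ of covolume $\upsilon=(2\pi er)^{d/2}$ and independent uniform points $u_1,\dots,u_N\in\mathbb R^d/\Lambda$. Define
$$L_u=\upsilon\sum_{x\in\Lambda+u}\gamma_\tau(x)\delta_x,\qquad L^{(i)}=\tfrac12(L_{u_i}+L_{-u_i}),\qquad G_i=\bigcup_{1\le|j|\le d}(\Lambda+ju_i+\mathcal C).$$
Each $L^{(i)}$ is symmetric. Lemmas 2 and 3, with Markov's inequality and Fubini's theorem, allow us to fix $\Lambda,u_1,\dots,u_N$ for large $d$ so that
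$$\max_i\|(L^{(i)}-\gamma_\tau)*\gamma_a\|_\omega=\mathrm{negl},\tag{4}$$
and so that the following holds with probability at least $1/2$ over $U_1,U_2$:
$$\#\{i:\operatorname{dist}(v,G_i)\le\sqrt{r'd}\}\le\varepsilon N\qquad\text{whenever }\|v\|\le B\sqrt d.\tag{5}$$
By (4), $L^{(i)}$ has mass $1+\mathrm{negl}$. By Jensen's inequality, $\|L^{(i)}\|_\omega\le\|L^{(i)}*\gamma_a\|_\omega=O(1)$.

*Step 2: making the noisy laws identical.* Define
$$P_i=\exp(tL^{(i)}),\qquad\xi_i=\gamma_a*\big[\exp(t\gamma_\tau-tL^{(i)})-\delta_0\big],\qquad\xi=\sum_{j=1}^N|\xi_j|.$$
Then $P_i\ge\delta_0$ and $\|P_i\|_\omega=O(1)$. Expanding the exponential and using (4),
$$\|\xi_i\|_\omega\le t\,\|\gamma_a*(\gamma_\tau-L^{(i)})\|_\omega\,e^{t\|\gamma_\tau-L^{(i)}\|_\omega}=\mathrm{negl}.$$
Put
$$\Psi_i=\gamma_a+\xi_i+\xi*\prod_{j\ne i}P_j .$$
The last term dominates $|\xi_i|$, so $\Psi_i\ge\gamma_a$. Also $\|\Psi_i-\gamma_a\|_\omega=\mathrm{negl}$, and
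$$P_i*\Psi_i=\gamma_a*\exp(t\gamma_\tau)+\xi*\prod_{j=1}^NP_j$$
does not depend on $i$.

Normalize $P_i$ and $\Psi_i$ to symmetric probability laws $\mu_i$ and $\psi_i$. Then $\bar q=\mu_i*\psi_i$ does not depend on $i$. Furthermore,
$$\psi_i\ge(1-\mathrm{negl})\gamma_a,\qquad\bar q\ge(1-\mathrm{negl})\sum_{n\ge0}\frac{e^{-t}t^n}{n!}\gamma_{a+n\tau},\tag{6}$$
and in each inequality the two sides differ by $\mathrm{negl}$ in $\|\cdot\|_\omega$.

The law $\mu_i$ is compound Poisson. A sample from it lies in $\Lambda+(n_+-n_-)u_i$, where $n_\pm$ are independent Poisson variables with mean $t/2+o(1)$. By the choice of $t$,
$$\mu_i\Big(\bigcup_{1\le|j|\le d}(\Lambda+ju_i)\Big)\ge1-\varepsilon-o(1).\tag{7}$$

*Step 3: making the noise admissible.* Let $\Delta_i$ be the array of cumulants of $\psi_i$ up to order $k$, minus those of $\gamma_a$. Each cumulant is a fixed polynomial in boundedly many moments. Hence the entries of $\Delta_i$ are uniformly $\mathrm{negl}$, and those of odd order vanish. Put $\Delta_0=-\sum_{i=1}^N\Delta_i$.

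For $0\le j\le N$, Lemma 4 gives a smooth symmetric density $\chi_j=(1+\mathrm{negl})\gamma_s$ whose cumulants up to order $k$ are those of $\gamma_s$ plus $\Delta_j$. Our $2N$ signal–noise pairs are
$$p_{il}=\mu_i*\chi_i*\lambda_l,\qquad\phi_{il}=\psi_i*\gamma_s*\lambda_{l'}*\prod_{0\le j\le N,\ j\ne i}\chi_j .$$
They all produce the same law
$$q=q_0*\lambda_1*\lambda_2,\qquad q_0=\bar q*\gamma_s*\prod_{j=0}^N\chi_j .$$
The cumulant corrections in $\phi_{il}$ cancel, and $a+s+\beta+Ns=1$. So $\phi_{il}$ has exactly the moments of $\gamma_1$ up to order $k$. It is symmetric and has all moments finite.

By (6), $\psi_i*\prod_{j\neq i}\chi_j$ is a mixture of $\gamma_{a+Ns}$ and another law of weight $\mathrm{negl}$. After convolution with $\gamma_s$, the latter has Fisher information at most $d/s$. Convexity of $J$, and the same argument for $q$, give for large $d$
$$J(\phi_{il})\le\frac d\alpha+\mathrm{negl},\qquad J(q)\le\frac{e^{-t}d}{\alpha}+\frac d\tau+\mathrm{negl}\le3\varepsilon d.\tag{8}$$
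The factor $\chi_i$ makes $p_{il}$ positive, with bounded derivatives of all orders. Finally,
$$M_2(p_{il})=M_2(q)-d=(t\tau+s+\beta)d+o(1)\le(t\tau+2)d.$$

*Step 4: detecting the sparse components.* Define
$$|x|_l=\max_{\mathbf e\in\mathcal E_l}\langle x,\mathbf e\rangle,\qquad K_l=\{x:|x|_l\le d^{2/5}\},\qquad\Phi_l=\tfrac12\operatorname{dist}(\cdot,K_l)^2,$$
and let $\Pi_l$ be the projection onto $K_l$. Concentration on the sphere and a union bound give $\mathbb E_{U_l}|x|_l^2\le C_k\|x\|^2(\log d)/d$.

Let $\pi$ be any of the laws $\mu_i*\chi_i$, $\ \mu_i*\chi_i*\lambda_{l'}$ or $q_0*\lambda_{l'}$. None depends on $U_l$, and each has $\int\|x\|^4d\pi=O(d^2)$. By Markov's inequality we can fix $U_1,U_2$ so that (5) holds and
$$\int|x|_l^2\,d\pi\le(\log d)^2$$
for both values of $l$ and all these $\pi$.

Lemma 5(iii) and Cauchy–Schwarz give $\int\Phi_l\,d\pi=o(d)$. The same lemma shows that $\operatorname{dist}(x+z,K_l)-\|z\|$ has norm $o(\sqrt d)$ in $L^2(\pi\otimes\lambda_l)$. Therefore
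$$\int\Phi_{l'}\,dp_{il}=o(d),\qquad\int\Phi_l\,dp_{il}=\frac{\beta d}2+o(d),\qquad\int\Phi_l\,dq=\frac{\beta d}2+o(d).\tag{9}$$

*Step 5: adding the two obstructions.* Let $\nu\in\mathcal P_2$ and $\Gamma(\nu)=\max_{i,l}\zeta(\nu,p_{il})$. Assume $\Gamma(\nu)\le d$, since otherwise the relative error exceeds $2$. For $\theta\in[-1,1]$ set
$$m_l=\tfrac\theta2\|\cdot\|^2+(1-\theta)\Phi_{l'}-(1+\theta)\Phi_l .$$
Fix $i,l$ and take an optimal triple $(V,X,W)$ for $(\nu,p_{il})$. Write $D_m(y,x)=m(y)-m(x)-\langle\nabla m(x),y-x\rangle$. The two martingale conditions give
$$\int m_l\,d(\nu-p_{il})=\mathbb ED_{m_l}(W,X)-\mathbb ED_{m_l}(W,V).$$
By Lemma 5(ii),
$$\begin{aligned}D_{m_l}(W,X)&\le\tfrac12\|W-X\|^2-\tfrac{1-\theta}2\|\Pi_{l'}W-\Pi_{l'}X\|^2,\\-D_{m_l}(W,V)&\le\tfrac12\|W-V\|^2-\tfrac{1+\theta}2\|\Pi_lV-\Pi_lW\|^2.\end{aligned}$$
Since $\frac{1-\theta}2\|x\|^2+\frac{1+\theta}2\|y\|^2\ge\frac{1-\theta^2}4\|x+y\|^2$, we obtain
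$$\zeta(\nu,p_{il})\ge\int m_l\,d(\nu-p_{il})+\frac{1-\theta^2}{4}\,\mathbb E\|\Xi_{il}\|^2,\tag{10}$$
where
$$\Xi_{il}=V-X-\big[\nabla\Phi_{l'}(W)-\nabla\Phi_{l'}(X)+\nabla\Phi_l(V)-\nabla\Phi_l(W)\big].$$

On an extended probability space write $X=X'+X''+X'''$, with summands of laws $\mu_i,\chi_i,\lambda_l$. We have
$$\mathbb E\|V\|^2\le\mathbb E\|W\|^2\le\mathbb E\|X\|^2+2d\le2(t\tau+3)d.$$
With probability at least $1-2\varepsilon-o(1)$, all of the following hold:

* $\|V\|,\|X\|,\|W\|\le B\sqrt d$, by Markov's inequality;
* $X'\in\Lambda+ju_i$ for some $1\le|j|\le d$, by (7);
* $\|X''\|\le\sqrt{\varepsilon d}$, because $\chi_i\le2\gamma_s$ and $s\le\varepsilon/2$;
* $\|X'''\|\le d^{2/3}/5$, by Markov's inequality, so that $X'''\in\mathcal C/5$.

On this event, Lemma 5(i) places each of the four gradients in $\mathcal C/5$, since $B^2d^{3/5}/4\le d^{2/3}/5$ for large $d$. The set $\mathcal C$ is convex and symmetric, so
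$$\|\Xi_{il}\|\ge\operatorname{dist}(V,G_i)-\sqrt{\varepsilon d}.$$
The law of $V$ is the same for all $i$. By (5), the event $\{\|V\|\le B\sqrt d,\ \operatorname{dist}(V,G_i)\le\sqrt{r'd}\}$ therefore has probability at most $\varepsilon$ on average over $i$. For large $d$ we conclude that
$$\frac1N\sum_i\mathbb E\|\Xi_{il}\|^2\ge\alpha_\varepsilon d,\qquad\alpha_\varepsilon:=(1-4\varepsilon)\big(\sqrt{\alpha-5\varepsilon}-\sqrt\varepsilon\big)^2.\tag{11}$$

By (9), $\int m_l\,d(q-p_{il})=(\beta+\theta\alpha)d/2+o(d)$. Also $\frac12(m_1+m_2)=\theta H$, where $H=\frac12\|\cdot\|^2-\Phi_1-\Phi_2$. Averaging (10) over $i$ and $l$ gives, uniformly in $\nu$,
$$\frac{\Gamma(\nu)}{d/2}\ge\beta+\theta\alpha+\frac{1-\theta^2}{2}\alpha_\varepsilon+\frac{2\theta}{d}\int H\,d(\nu-q)-o(1).\tag{12}$$

*Step 6: conclusion.* If $\kappa>1$, take any $\alpha\in(1/\kappa,1]$. If $\kappa=1$, take $\alpha=1$. By (8) and the assumption on $\kappa_d$, all the noises $\phi_{il}$ lie in $\mathcal Z_k(\kappa_d)$ for large $d$.

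A procedure returns the same $\nu=\mathcal A(q)$ on all $2N$ instances. Use (12) with $\theta=0$, and let $d\to\infty$, $\varepsilon\to0$ and $\alpha\to1/\kappa$ in that order. The lower bound tends to $1-1/(2\kappa)$, proving (i).

For (ii), take $\nu=\mathbf S_c\sharp q$. By (8), $\mathbb E\|\mathbf S_c(Y)-Y\|^2\le3c^2\varepsilon d$. The function $\sqrt{2\Phi_l}$ is 1-Lipschitz, so (9) gives $|\int\Phi_l\,d(\nu-q)|\le C_c\sqrt\varepsilon\,d$ for large $d$. With (2), this yields
$$\Big|\int H\,d(\nu-q)+cd\Big|\le C'_c\sqrt\varepsilon\,d ,$$
where $C_c$ and $C_c'$ depend only on $c$. Taking the same limits in (12),
$$\liminf_{d\to\infty}\mathcal R_{d,k,\kappa_d}(\mathbf S_c)\ge\min\Big\{2,\ 1-\frac1\kappa+\theta\Big(\frac1\kappa-2c\Big)+\frac{1-\theta^2}{2\kappa}\Big\}.$$
For $0\le c\le1/\kappa$, the choice $\theta=1-2\kappa c$ gives $1-2c+2\kappa c^2$. For $c<0$ take $\theta=1$, and for $c>1/\kappa$ take $\theta=-1$. Both give a value above $1$.

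Finally, the bound in (i) holds for the average loss over the $2N$ instances. Any two of the signals are at distance at most $d$, since each is at distance $d/2$ from $q$. If $\Gamma(\nu)>3d/2$, every loss therefore exceeds $d/2$. If $\Gamma(\nu)\le3d/2$, Step 5 still applies, because $\mathbb E\|X\|^2+3d\le2(t\tau+3)d$. The bound thus also covers the expected loss of randomized and sample-based procedures. ∎

**Proof of Corollary 1.** For every finite $\kappa>1$ we have $\mathcal R^\star_{d,k,\kappa}\le\mathcal R^\star_{d,k,\infty}\le1$. Apply Theorem 4 and let $\kappa\to\infty$. ∎

**Proof of Corollary 2.** The coupling $(Y,X)$ gives $W_2^2(P_Y,P_X)\le d$. For the lower bound, use the family above with $\alpha=1$. If $W_2^2(\nu,p_{i1})\le d$ for all $i$, then $M_2(\nu)\le2(t\tau+3)d$. Take optimal couplings $(V,X)$ and repeat the derivation of (11), omitting $W$ and the four gradients. This gives $N^{-1}\sum_iW_2^2(\nu,p_{i1})\ge\alpha_\varepsilon d$, and $\alpha_\varepsilon\to1$ as $\varepsilon\to0$. ∎

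## B Supporting Lemmas

**Lemma 1.** Suppose $\nu_n\to\nu$ weakly with bounded second moments, and let $\mu\in\mathcal P_2$. Then
$$\liminf_n\zeta(\nu_n,\mu)\ge\tfrac12\liminf_nM_2(\nu_n)-M_2(\nu)+\tfrac12M_2(\mu).$$

*Proof.* Let $b_R(x)=\|x\|^2-(\|x\|-R)_+^2$ and $m_R=\frac12\|\cdot\|^2-b_R$. Then $\nabla m_R=\mathrm{id}-2\Pi$, where $\Pi$ projects onto the ball of radius $R$, and this map is 1-Lipschitz. Since $b_R$ has linear growth, $\int b_R\,d\nu_n\to\int b_R\,d\nu\le M_2(\nu)$. Test with $m_R$ and then let $R\to\infty$, so that $\int m_R\,d\mu\to-\frac12M_2(\mu)$. ∎

**Lemma 2.** Fix $a,\tau>0$ and $0<r<b:=a\tau/(a+\tau)$. Let $\Lambda$ be a Siegel lattice of covolume $\upsilon=(2\pi er)^{d/2}$, and let $u$ be uniform on $\mathbb R^d/\Lambda$. With $L_u$ as in Step 1, $\mathbb E\|(L_u-\gamma_\tau)*\gamma_a\|_\omega$ is exponentially small in $d$.

*Proof.* For bounded integrable $F\ge0$, put $\Sigma_F=\upsilon\sum_{x\in\Lambda+u}F(x)$. Averaging over $u$ gives
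$$\mathbb E[\Sigma_F\mid\Lambda]=\int F,\qquad\mathbb E[\Sigma_F^2\mid\Lambda]=\upsilon\sum_{z\in\Lambda}\int F(x)F(x+z)\,dx.$$
The mean value theorem then gives $\operatorname{Var}\Sigma_F=\upsilon\int F^2$.

Write $\gamma_\tau(x)\gamma_a(y-x)=\gamma_{\tau+a}(y)\pi_y(x)$, where $\pi_y$ is a translate of $\gamma_b$. Then $(L_u*\gamma_a)(y)=\gamma_{\tau+a}(y)\Sigma_{\pi_y}$. Split $\pi_y$ according to whether $\upsilon\pi_y\le(r/b)^{d/4}$. Using the variance on the first part and the mean on the second,
$$\mathbb E|\Sigma_{\pi_y}-1|\le(r/b)^{d/8}+2\,\gamma_1\big\{x:\|x\|^2<d\big(1-\tfrac12\log(b/r)\big)\big\}.$$
This bound is exponentially small and does not depend on $y$. Integrate it against $e^{\|y\|/\sqrt d}\gamma_{\tau+a}(y)$. ∎

**Lemma 3.** Fix $0<r'<r$, $B,\varepsilon>0$ and $k$. There is an integer $N\ge1$ with the following property. Let $\Lambda$ have covolume $(2\pi er)^{d/2}$, and let $d^{-2/3}\mathcal C$ be the convex hull of at most $4(d+1)^k$ unit vectors. For independent uniform $u_1,\dots,u_N\in\mathbb R^d/\Lambda$, property (5) holds with probability $1-o(1)$, uniformly in $\Lambda$ and $\mathcal C$.

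*Proof.* Let $r''=(r+r')/2$ and $h=(\sqrt{r''}-\sqrt{r'})/2$. By Maurey's sampling argument, a convex combination of unit vectors is within $n^{-1/2}$ of an average of $n$ of them. Taking $n=\lceil\sqrt d\rceil$ gives a $d^{5/12}$-net $\mathcal C'$ of $\mathcal C$ with $e^{o(d)}$ points. Also choose an $h\sqrt d$-net of the ball of radius $B\sqrt d$, with at most $(1+2B/h)^d$ points.

Call $i$ *close* to a point $v'$ of the second net if
$$\operatorname{dist}(v'-z,\Lambda+ju_i)\le\sqrt{r''d}\quad\text{for some }z\in\mathcal C'\text{ and }1\le|j|\le d.$$
Each $ju_i$ is uniform on the torus, and a ball of radius $\sqrt{r''d}$ has volume at most $(2\pi er'')^{d/2}$. Thus $i$ is close with probability at most $e^{o(d)}(r''/r)^{d/2}$, independently over $i$.

If (5) fails and $d$ is large, some net point has more than $\varepsilon N$ close indices. This has probability at most
$$(1+2B/h)^d\,2^N\big[e^{o(d)}(r''/r)^{d/2}\big]^{\varepsilon N}.$$
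The bound tends to zero once $\frac{\varepsilon N}{2}\log(r/r'')>\log(1+2B/h)$. ∎

**Lemma 4.** Fix $s>0$ and $k$. Let $\Delta=(\Delta_{\mathbf n})_{1\le|\mathbf n|\le k}$ be uniformly exponentially small in $d$ and vanish for odd $|\mathbf n|$. For large $d$, there is a symmetric probability density $\chi=(1+h)\gamma_s$ whose cumulants up to order $k$ are those of $\gamma_s$ plus $\Delta$. The function $h$ is smooth with bounded derivatives, and $\sup|h|$ is exponentially small.

*Proof.* Rescale to $s=1$. Define the Hermite polynomials $H_{\mathbf n}$ and numbers $c_{\mathbf n}$ by
$$e^{\langle z,x\rangle-\|z\|^2/2}=\sum_{\mathbf n}H_{\mathbf n}(x)\frac{z^{\mathbf n}}{\mathbf n!},\qquad\exp\Big(\sum_{\mathbf n}\Delta_{\mathbf n}\frac{z^{\mathbf n}}{\mathbf n!}\Big)=\sum_{\mathbf n}c_{\mathbf n}\frac{z^{\mathbf n}}{\mathbf n!}.$$
Comparing formal power series, the cumulant condition is $\int H_{\mathbf n}\,d\chi=c_{\mathbf n}$ for $|\mathbf n|\le k$. For $1\le|\mathbf n|\le k$, the numbers $c_{\mathbf n}$ are exponentially small and vanish in odd degree.

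Let $g_0=1$. By linear independence of the univariate Hermite polynomials, choose $g_1,\dots,g_k\in C_c^\infty(\mathbb R)$ with $\mathbb E[g_j(G)H_{j'}(G)]=\mathbf 1\{j=j'\}$ for $0\le j,j'\le k$, where $G\sim\mathcal N(0,1)$. Let $h$ be the even part of
$$\sum_{1\le|\mathbf n|\le k}c_{\mathbf n}\prod_{j=1}^dg_{n_j}(x_j).$$
Then $(1+h)\gamma_1$ has mass one and the required Hermite moments. There are at most $(d+1)^k$ terms, each with at most $k$ nonconstant factors. Hence $\sup|h|$ is exponentially small, and $\chi>0$. ∎

**Lemma 5.** Let $\mathcal E$ be a finite symmetric set of unit vectors and $w>0$. Put $|x|_{\mathcal E}=\max_{\mathbf e\in\mathcal E}\langle x,\mathbf e\rangle$ and $K=\{x:|x|_{\mathcal E}\le w\}$. Let $\Pi$ be the projection onto $K$ and $\Phi=\frac12\operatorname{dist}(\cdot,K)^2$.

(i) $\nabla\Phi(x)=x-\Pi x\in\frac{\|x\|^2}{4w}\operatorname{conv}\mathcal E$.

(ii) $0\le D_\Phi(y,x)\le\frac12\|y-x\|^2-\frac12\|\Pi y-\Pi x\|^2$.

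(iii) $\operatorname{dist}(x,K)\le\|x\|\mathbf 1\{|x|_{\mathcal E}>w\}$. If $z$ is a nonnegative multiple of some $\mathbf e\in\mathcal E$, then
$$\|z\|-|x|_{\mathcal E}-w\le\operatorname{dist}(x+z,K)\le\|z\|+\operatorname{dist}(x,K).$$

*Proof.* (i) The gradient formula is standard. The vector $x-\Pi x$ is normal to $K$ at $\Pi x$, so it equals $\sum a_{\mathbf e}\mathbf e$ with $a_{\mathbf e}\ge0$, summed over the active constraints. Hence
$$w\sum a_{\mathbf e}=\langle x-\Pi x,\Pi x\rangle\le\|x\|^2/4.$$
The claim follows because $0\in\operatorname{conv}\mathcal E$.

(ii) The function $\Phi$ is convex. So is $\frac12\|\cdot\|^2-\Phi$, whose gradient $\Pi$ is 1-Lipschitz. The Bregman divergence of the latter is therefore at least $\frac12\|\Pi y-\Pi x\|^2$ [Nes04, Theorem 2.1.5].

(iii) The first bound holds because $0\in K$, and the last is the triangle inequality. For the remaining bound, every $y\in K$ satisfies $\|x+z-y\|\ge\langle x+z-y,\mathbf e\rangle\ge\|z\|-|x|_{\mathcal E}-w$. ∎
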